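# Efficient Co-Training under Expansion Saves Almost No Labels: A Statistical Query Lower Bound for Linear Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mansour (2017) learn a homogeneous linear separator in polynomial time from unlabeled two-view data and one label, provided the data is centered, has an inverse-polynomial margin, and is *weakly dependent*. Statistically, weak dependence can be relaxed to *expansion*. We show that computationally this relaxation can cost almost the entire benefit of unlabeled data.

For every large $d$ and every $\epsilon\le 2^{-(\log d)^{0.3}}$, we construct noise-free centered distributions in dimension $d$, with margin $d^{-1/2-o(1)}$ and expansion $1-o(1)$. On them, a learner making $\mathrm{poly}(d)$ statistical queries of tolerance $1/\mathrm{poly}(d)$ to the unlabeled data needs $d^{1-o(1)}/\epsilon$ random labels to reach error $\epsilon$. This is nearly the supervised rate, although one label suffices for exhaustive search over an unlabeled sample. The bound extends to all $\mathrm{poly}(d)$-time algorithms under a subexponential key-dependent-message assumption for LWE encryption.

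**Keywords:** co-training, expansion, linear classifier, statistical queries, label complexity.

## 1. Introduction

In co-training, an example consists of two views, and either view determines the label. Unlabeled examples are useful because the classifiers for the two views must agree on them. The hope is that the number of labels can then be small and, above all, independent of the target error $\epsilon$. For this the views must not be too strongly related, and the basic question of the area is how much dependence can be allowed.

For linear separators, efficient algorithms were first obtained under independence given the label (Blum and Mitchell, 1998; Balcan and Blum, 2010). Blum and Mansour (2017) extended them to weak dependence (Abney, 2002), where each class contains a $\lambda$ fraction of independent pairs. They use a single label, and assume a homogeneous separator, an inverse-polynomial margin, and mean zero. Diakonikolas et al. (2024) give further efficient algorithms under weak dependence, for a learner that chooses which examples are labeled.

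The statistical theory needs much less. Balcan, Blum and Yang (2004) introduced *expansion*, which asks only that no part of a class be nearly disconnected from the rest of it. Conditions of this kind also underlie analyses of self-training, contrastive learning and weak-to-strong generalization (Wei et al., 2021; HaoChen et al., 2021; Lang et al., 2024). These works assume a learner with one-sided error, or a good solution to a nonconvex problem, and neither is known to be available for linear separators. Maximizing agreement is NP-hard in the worst case, but this says nothing about expanding distributions or improper learners. The question is therefore whether expansion saves labels for an *efficient* learner.

We give a negative answer, and it is nearly as strong as possible. Fix any constant $a>0$ and let $\epsilon=d^{-a}$. Our distributions satisfy all the geometric assumptions of Blum and Mansour. The views always agree, and within each class any function of one view has correlation $o(1)$ with any function of the other. The label requirements are as follows.

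| Learner | Random labels |
|---|---|
| Unlabeled sample, unlimited time | $1$ suffices |
| No unlabeled data, polynomial time | $O((d/\epsilon)\log(1/\epsilon))$ suffice |
| Polynomially many statistical queries to unlabeled data, inverse-polynomial tolerance | $d^{1-o(1)}/\epsilon$ are necessary (Theorem 12) |
| Unlabeled sample, polynomial time, under Assumption 13 | $d^{1-o(1)}/\epsilon$ are necessary (Theorem 14) |

Thus, for centered data with a margin, an inverse-polynomial amount of weak dependence allows efficient learning from one label. Almost perfect expansion can leave the learner where it would be with no unlabeled data.

The closest lower bounds concern a single view with noisy labels (Daniely, 2016; Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022; Diakonikolas et al., 2022). From them we take the idea that a low-degree polynomial can decode a hidden periodic signal except on a rare tail. Using lattice decryption as a target function goes back to Klivans and Sherstov (2009). In the noisy-label constructions, the tail becomes the noise. Our setting has no noise, and expansion applies even to very small sets, so the tail can be neither mislabeled nor set aside. The new ingredient is a graph that absorbs decoding failures while keeping exact agreement and almost perfect expansion.

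The result has several limits. The unconditional theorem is for statistical queries. The extension to all algorithms uses an assumption that we do not know how to derive from ordinary LWE. The bound on queries or time is $2^{(\log d)^{1.01}}$, which is only slightly superpolynomial. Finally, $\epsilon$ must tend to zero with $d$, and the labeled examples must be random.

Section 2 sets up the model. Section 3 explains the construction informally, Section 4 specifies it, and Section 5 proves the theorems.

## 2. Model

An example is a pair $(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$ drawn from a distribution $D$. We write $f$ for its label, and $D_y$ for $D$ conditioned on $f=y$. Logarithms are to base 2.

### 2.1. Assumptions about the target function

Since we prove a lower bound, stronger assumptions make the result stronger.

**Assumption 1** *There is a unit vector $w$ such that every example in the support of $D$, with label $y$, satisfies $\|x_i\|\le1$ and $y\,w^\top x_i\ge\gamma$ for $i=1,2$. The distribution $D$ is invariant under negating both views and under exchanging them.*

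In particular, the separator is homogeneous, the mean is the origin, and each class has probability $1/2$.

### 2.2. Assumptions about the distribution

**Definition 2** *$D$ has correlation at most $\rho$ if, for each label $y$ and all functions $g(x_1),h(x_2)$ of mean 0 and variance 1 under $D_y$, we have $|E_{D_y}[g(x_1)h(x_2)]|\le\rho$.*

Independence given the label is the case $\rho=0$. Weak dependence with parameter $\lambda$ means that $D_y$ is pointwise at least $\lambda$ times the product of its marginals, and it implies $\rho\le1-\lambda$. Small correlation in turn implies expansion.

**Lemma 3** *Let $D$ have correlation at most $\rho$. Suppose the classifiers $h_1(x_1)$ and $h_2(x_2)$ are positive with probabilities $p_1$ and $p_2$ under $D_y$. Then*
$$\Pr_{D_y}[h_1\ne h_2]\ \ge\ (1-\rho)\big(p_1(1-p_2)+p_2(1-p_1)\big)\ \ge\ (1-\rho)\min(p_1,1-p_1).$$

**Proof** Both classifiers are positive with probability at most $p_1p_2+\rho\sqrt{p_1(1-p_1)p_2(1-p_2)}$. So they disagree with probability at least
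$$p_1(1-p_2)+p_2(1-p_1)-2\rho\sqrt{p_1(1-p_2)\cdot p_2(1-p_1)}.$$
The AM–GM inequality gives the first bound. The second holds because $p_1(1-p_2)+p_2(1-p_1)$ is a convex combination of $p_1$ and $1-p_1$. ∎

Each class is therefore $(1-\rho)$-expanding in the sense of Balcan et al. (2004). The first inequality is also the consequence of weak dependence that Blum and Mansour use, in their Lemma 13, to pass from agreement to accuracy. That standard argument gives the following.

**Proposition 4** *Under Assumption 1, with $\rho\le1/2$ and $\epsilon\le1/10$, one labeled example and $O((d/\epsilon)\log(1/\epsilon))$ unlabeled examples suffice to reach error $\epsilon$ with probability $2/3$, given unlimited time.*

**Proof** Search for linear separators $h_1,h_2$ that agree on the sample, with $h_1$ positive on between 45% and 55% of it. By the VC bounds, with probability $0.9$ such a pair exists, and every such pair has disagreement at most $\epsilon/2$ and $\Pr[h_1=+1]\in[0.4,0.6]$. By Lemma 3, $h_1$ is within $\epsilon$ of a function that is constant on each class. By the balance condition this function is $f$ or $-f$. The labeled example selects the correct sign with probability at least $1-\epsilon$. ∎

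### 2.3. Learners

An *$(m,T)$-statistical learner* sees $m$ random labeled examples in full. It may also make $T$ adaptive statistical queries (Kearns, 1998) to the unlabeled distribution. A query is a function $\phi(x_1,x_2)\in[-1,1]$, and the answer is an adversarially chosen number within $1/T$ of $E_D[\phi]$. Its computation is unrestricted.

An *$(m,T)$-algorithm* sees $m$ random labeled examples and may draw unlabeled examples freely. Its running time, and the time to evaluate its hypothesis, are at most $T$.

Either learner may output any classifier $H(x_1,x_2)$, including one that uses both views. It *learns $D$ to error $\epsilon$* if $\Pr_D[H\ne f]\le\epsilon$ with probability at least $2/3$.

## 3. Construction: overview

Most of the probability will sit on two points $o$ and $-o$, the *anchors*, whose labels are obvious. The remaining points are rare, so few of them are seen with labels. Expansion forces us to connect every rare point well to the anchor of its own class. We must do this without revealing which anchor that is.

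A rare point carries an encryption of a bit. After expansion into monomials, a linear separator recovers the bit, unless the randomness of the encryption falls in a small tail. In that case we call the ciphertext *broken*. Breakage is unavoidable, since otherwise linear programming would learn to decrypt from known plaintexts.

The naive plan is to pair an encryption of $b$ with the anchor $b\cdot o$. Broken ciphertexts then violate agreement. If we delete them, the remaining pairs form a clean labeled sample, and the problem is easy. So broken ciphertexts must stay, and must occur in the same visible kinds of pairs as all others.

We place many layers between the two anchors. Every point contains the encryption randomness of every position in every layer, so the target separator can tell which positions are broken. With overwhelming probability some layer has no broken position. A broken point receives the default label $-1$ before the first such layer, and $+1$ after it. Broken points in adjacent layers then agree, and each end agrees with its anchor. When a broken point is paired with an intact one, the intact one encrypts the default label. The learner cannot see this change of plaintext.

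To obtain small correlation, we weight the pairs so that a random walk carrying the bit $b$ drifts strongly toward $b\cdot o$. Walks carrying opposite bits pass through the same positions in opposite directions. A broken point diverts a little weight from one stream to the other. The layers are so wide that this weight is negligible at the vertex that receives it.

Finally, we use $d^{1-o(1)}$ copies with independent keys. A labeled example helps with at most one copy.

## 4. Construction

Let $d$ be sufficiently large and let $0<\epsilon\le2^{-(\log d)^{0.3}}$. Set
$$n=\lceil(\log d)^{1/0.87}\rceil,\qquad K=\lceil n^{0.85}\rceil,\qquad r=\lceil n^{0.2}\rceil,\qquad L=2r+1,$$
$$B=2^{\lceil n^{0.02}\rceil},\qquad N=B^{9r},\qquad A=2^{\lceil n^{0.855}\rceil},\qquad M=\lfloor(d-1)/A\rfloor.$$
Let $q=2^\ell$ be the power of two in $[n,2n)$. Note that $\log N=O(n^{0.22})$. We have not optimized the exponents.

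**Tags.** A *key* is a vector $s\in\{0,1\}^n$, and a *pad* is a vector $a\in\{0,\dots,q-1\}^n$. The function `Tag` is symmetric LWE encryption (Regev, 2009) of a bit $b\in\{+1,-1\}$.

```
Function Tag(s, a, b)
   Draw an integer z uniformly from [-q/8, q/8].
   RETURN (<a,s> + b*q/4 + z) mod q.
```

Write the entries of the pad as $a_i=\sum_{l<\ell}2^l(1+\alpha_{l,i})/2$, with *digits* $\alpha_{l,i}\in\{\pm1\}$. Put $t_l=\sum_i\alpha_{l,i}s_i$. The pad is *intact* for $s$ if $|t_l|\le K$ for all $l$, and *broken* otherwise.

**Positions and labels.** There are $L$ layers $V_{-r},\dots,V_r$, each with $N$ *vertices*. For every $u\in V_j$ and $v\in V_{j+1}$ there is a *link* with endpoints $u,v$. Vertices and links are the *positions*, and they form a set $\mathcal P$ of size at most $2LN^2$. Each copy $i\in[M]$ has a key $s_{i,u}$ for each position $u$. The keys specify the instance.

A *table* $\mathbf a=(a_u)_{u\in\mathcal P}$ assigns a pad to each position. Within a given copy, a position is broken if its pad is broken for its key. A layer is *clean* if all its vertices are intact. A table is *good* if at most $2r$ positions are broken, so a good table has a clean layer. Define the default labels
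$$\sigma_j=\begin{cases}+1&\text{if one of }V_{-r},\dots,V_j\text{ is clean},\\-1&\text{otherwise.}\end{cases}$$

A *node* consists of a copy, a table, a position, and a tag $\beta$ of some bit $b$, made with the key and pad of that position. Its label is defined as follows.

- At a vertex $u\in V_j$, the label is $b$ if $u$ is intact, and $\sigma_j$ otherwise.
- At a link between $V_j$ and $V_{j+1}$, the label is $b$ if the link and both its endpoints are intact, and $\sigma_j$ otherwise.

**Vectors.** The variables of a node are the digits of its table and the number $\beta/q$. They all lie in $[-1,1]$. A monomial is *admissible* if it has degree at most $6K$ and involves the pads of at most $L+1$ positions.

We reserve one coordinate of $\mathbb R^d$ for the unit vector $o$, and one block of coordinates for each pair $(i,u)\in[M]\times\mathcal P$. The function `Embed`$(i,\mathbf a,u,\beta)$ writes the values of all admissible monomials, divided by $A$, into block $(i,u)$, and zeros elsewhere. It does not use the keys. Lemma 7 checks that the blocks fit.

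**Slots.** Vertices of $V_j$ have *height* $4j$, and links between $V_j$ and $V_{j+1}$ have height $4j+2$. Pairs of views come in the following types, which we call *slots*.

- An *inner slot* $(e,u,b)$ consists of a link $e$, one of its endpoints $u$, and a bit $b$. Its height $h$ is the average of the heights of $e$ and $u$. Its weight is $B^{bh}/N^2$.
- An *anchor slot* $(u,b)$ consists of a bit $b$ and a vertex $u\in V_{br}$. Its weight is $B^{4r+1}/N$.

The total weight $W$ of all slots is at most $4B^{4r+1}$. Let
$$\pi=8BW\epsilon .$$
Since $\log(BW)=O(n^{0.22})=o((\log d)^{0.3})$, we have $\pi\le1/B$.

```
Function Pair(i, table a, slot)
   IF slot = (u, b) THEN
      RETURN ( Embed(i, a, u, Tag(s[i,u], a[u], b)),  b*o ).
   IF slot = (e, u, b), with e between V_j and V_{j+1}, THEN
      Let v be the other endpoint of e.
      IF e and v are intact THEN b' <- b
      ELSE b' <- sigma_j, computed as though u were intact.
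      RETURN ( Embed(i, a, e, Tag(s[i,e], a[e], b)),
               Embed(i, a, u, Tag(s[i,u], a[u], b')) ).
```

It will be important that $b'$ depends on neither the key nor the pad of $u$.

```
Function Example()
   With probability 1 - pi:
      (x1, x2) <- (o, o).
   Otherwise:
      Draw a uniform copy i and a uniform good table a for it.
      Draw a slot with probability proportional to its weight.
      (x1, x2) <- Pair(i, a, slot), in random order.
   Draw a uniform sign xi.
   RETURN (xi*x1, xi*x2).
```

Let $D$ be the output distribution, and let $G$ be its distribution conditioned on the second branch. We write $\xi$ for the random sign.

## 5. Analysis

### 5.1. Analysis of `Tag`

The *size* of a polynomial is the sum of the absolute values of its coefficients. Size is submultiplicative, and it bounds the value of the polynomial when the variables lie in $[-1,1]$. Put $k=\lceil2\sqrt K\log N\rceil$.

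**Lemma 5** *Fix a key. A uniform pad is broken with probability at most $\delta=2\ell e^{-K^2/(2n)}$. There are polynomials $P,Z,R$ in the digits of the pad and $\beta/q$ with the following properties.*

1. *If the pad is intact and $\beta$ is a tag of $b$, then $bP\ge1$.*
2. *$Z=0$ on intact pads, and $Z\ge1$ on broken pads.*
3. *$0\le R\le1$ on intact pads, and $R\ge N^2$ on broken pads.*

*The polynomials $Z$ and $R$ do not involve $\beta$. The polynomials $P$ and $Z$ have degree at most $4K+2$ and size $2^{O(K\log n)}$. The polynomial $R$ has degree at most $2k$ and size at most $(3n)^{2k}$.*

**Proof** The probability bound is Hoeffding's inequality, applied to each $t_l$.

Let $\theta=(\beta-\langle a,s\rangle)/q$, computed over the reals. Its fractional part lies in $[1/8,3/8]$ if $b=+1$, and in $[5/8,7/8]$ if $b=-1$. So $2\theta$ is not an integer, and $b=(-1)^{\lfloor2\theta\rfloor}$. We have
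$$\langle a,s\rangle=\frac{q-1}2\sum_is_i+\sum_l2^{l-1}t_l .$$
Hence, on intact pads, $2\theta$ lies in an interval $I$ of length $2K+2$ that depends only on $s$. Take
$$P=\pm\prod_{c\in I\cap\mathbb Z}(2q\theta-cq).$$
Each factor is affine, has size $O(nq)$, and takes a nonzero integer value. The product changes sign exactly when $2\theta$ crosses an integer of $I$. One choice of the leading sign therefore gives property 1.

For property 2, take $Z=\sum_l\prod_{c=-K}^K(t_l-c)^2$.

For property 3, take $R=\frac1\ell\sum_lC_k(t_l/K)^2$, where $C_k$ is the Chebyshev polynomial of degree $k$. It has size at most $3^k$ and is bounded by 1 on $[-1,1]$. For $|x|\ge1+1/K$,
$$|C_k(x)|\ge\tfrac12(1+K^{-1/2})^k\ge\tfrac12\,2^{k/\sqrt K}\ge N^2/2 .$$
So on broken pads $R\ge N^4/(4\ell)\ge N^2$. ∎

The pads of a uniform table are independent. For any keys, the table therefore fails to be good with probability at most
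$$(|\mathcal P|\delta)^{2r+1}\le\big(2^{-n^{0.7}/2}\big)^{2r}\le2^{-n^{0.9}}.\tag{1}$$

Next we show that a statistical query cannot read a tag. This is the usual Fourier argument (Blum et al., 1994).

**Lemma 6** *Let $\phi:\mathbb Z_q^n\times\mathbb Z_q\to[-1,1]$. Let $a$, $\beta$ and the key $s$ be uniform, and let $z$ be the noise in `Tag`. Then*
$$E_s\Big|E_{a,z}\,\phi(a,\langle a,s\rangle+z)-E_{a,\beta}\,\phi(a,\beta)\Big|\le\sqrt{q2^{-n}}.$$

**Proof** Expanding $\phi$ in characters, the difference equals $\sum_{c\ne0}\hat\phi(-cs,c)\,E[\omega^{cz}]$, where $\omega$ is a primitive $q$th root of unity. Its squared modulus is at most $q\sum_{c\ne0}|\hat\phi(-cs,c)|^2$. The frequencies $(-cs,c)$ are distinct as $s$ ranges over $\{0,1\}^n$ and $c$ over the nonzero residues. By Parseval's identity the sum over $s$ is at most $q$. Divide by $2^n$ and apply Cauchy–Schwarz. ∎

### 5.2. Analysis of `Embed`

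The default labels depend on very many pads, but we need to compute them in low degree. We combine Chebyshev polynomials, as used for intersections of halfspaces by Klivans et al. (2004), with the clearing of denominators from Beigel et al. (1995).

**Lemma 7** *The blocks of `Embed` fit in $\mathbb R^d$. For every choice of keys there is a unit vector $w$ that classifies $o$ as positive, and every embedded node according to its label, with margin at least $1/(A^2\sqrt d)$.*

**Proof** The number of coordinates used by one copy is at most
$$|\mathcal P|\cdot|\mathcal P|^{L+1}\big((L+1)n\ell+2\big)^{6K}=2^{O(K\log n)}\le A,$$
and $MA+1\le d$.

Fix a copy. Write $P_u,Z_u,R_u$ for the polynomials of Lemma 5 at position $u$. Let $S_j=1+\sum_{u\in V_j}R_u$. Then $1\le S_j\le2N$ if $V_j$ is clean, and $S_j\ge N^2$ otherwise. Define the polynomial
$$F_j=\Big(8N\sum_{j'\le j}\frac1{S_{j'}}-2\Big)\prod_{j'\le j}S_{j'} .$$
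If one of these layers is clean, the first factor is at least 2. Otherwise it is at most $8L/N-2\le-1$. Thus $\sigma_jF_j\ge1$.

The degree of $F_j$ is at most $2kL=O(n^{0.425+0.22+0.2})$, which is less than $K$. Its size is $2^{O(L\log N+Lk\log n)}=2^{O(K\log n)}$. Each of its monomials involves at most one pad from each layer.

Let $\Lambda$ exceed the largest size of any $P_u$ by 1. For a vertex $u\in V_j$, and for a link $e$ with endpoints $u\in V_j$ and $v\in V_{j+1}$, put
$$Q_u=P_u+\Lambda Z_uF_j,\qquad Q_e=P_e+\Lambda(Z_e+Z_u+Z_v)F_j .$$
If the relevant pads are intact, the second term vanishes and the first has sign $b$. Otherwise the second term has sign $\sigma_j$ and exceeds the first in absolute value by at least 1. In both cases the polynomial, multiplied by the label of the node, is at least 1.

These polynomials use only admissible monomials and have size at most $A$. Put their coefficients in the corresponding blocks, and put 1 in the anchor coordinate. The resulting vector has norm at most $A\sqrt d$. Its inner product with an embedded node, multiplied by the label, is at least $1/A$. Normalizing gives $w$. ∎

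### 5.3. Analysis of `Pair`

**Lemma 8** *On a good table, the two points returned by `Pair` have the same label.*

**Proof** Consider an inner slot $(e,u,b)$, with $e$ between $V_j$ and $V_{j+1}$ and other endpoint $v$. There are three cases.

- If $e,u,v$ are intact, both labels are $b$.
- If $u$ is intact and $e$ or $v$ is broken, the link has label $\sigma_j$, and the vertex has label $b'=\sigma_j$.
- If $u$ is broken, the link has label $\sigma_j$. The vertex has label $\sigma_j$ if $u\in V_j$, and $\sigma_{j+1}$ if $u\in V_{j+1}$. In the latter case $V_{j+1}$ is not clean, so $\sigma_{j+1}=\sigma_j$.

Now consider an anchor slot $(u,b)$. If $u$ is intact, its label is $b$. If $u\in V_{-r}$ is broken, its label is $\sigma_{-r}=-1$. If $u\in V_r$ is broken, its label is $\sigma_r$, which is $+1$ because a good table has a clean layer. ∎

We now give each pair a direction, from a *tail* to a *head*. The pair of an anchor slot points to the anchor. The pair of an inner slot $(e,u,b)$ points upward in height if $b=+1$, and downward if $b=-1$. Negating both points or exchanging the views does not change which point is the tail.

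**Lemma 9** *For every point $x\ne\pm o$,*
$$\Pr_G[\mathrm{head}=x]\le\frac4{B^2}\Pr_G[\mathrm{tail}=x].$$

**Proof** Fix the copy, the good table and the sign $\xi$. These are independent of the slot. Call a position together with an encrypted bit a *state*. Given the state, the tag has the same distribution in every slot. It therefore suffices to compare the weights of the slots entering and leaving each state.

A link state $(e,b)$ lies in exactly two slots. The one leaving it is $B^2$ times as heavy as the one entering it.

Consider a vertex state $(u,p)$ with $u\in V_j$. Call a link at $u$ *irregular* if the link or its other endpoint is broken. Each broken position makes at most one link at $u$ irregular, so there are at most $2r$ irregular links. At a regular link we have $b'=b$, whether or not $u$ is broken.

If $j\ne pr$, at least $N/2$ regular links lie in direction $p$ from $u$. Each gives an outgoing slot of weight $B^{4pj+1}/N^2$. If $j=pr$, the anchor slot is outgoing and has weight $B^{4pj+1}/N$. In either case the outgoing weight is at least $B^{4pj+1}/(2N)$.

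The incoming slots at regular links have total weight at most $B^{4pj-1}/N$. The irregular links give at most $4r$ slots at $u$, of total weight at most
$$\frac{4rB^{4r}}{N^2}=\frac{4rB^{-5r}}N\le\frac{B^{-4r-1}}N\le\frac{B^{4pj-1}}N .$$
So the incoming weight is at most $2B^{4pj-1}/N$, and the ratio is at most $4/B^2$. ∎

### 5.4. Analysis of `Example`

**Lemma 10** *For every choice of keys, $D$ satisfies Assumption 1 with $\gamma=1/(A^2\sqrt d)$, and has correlation at most $11/B$.*

**Proof** An embedded node has at most $A$ nonzero entries, each at most $1/A$ in absolute value, so its norm is at most 1. Assumption 1 now follows from Lemmas 7 and 8, the random sign and the random order.

Fix a label $y$ and write $o_y=y\cdot o$. By the symmetry under negation, $D_y$ puts mass $1-\pi$ on $(o_y,o_y)$ and mass $\pi$ on directed pairs. Below, $\int$ denotes integration over this second part. Both points of a pair have the same label, so Lemma 9 also holds within it.

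Let $g,h$ have mean 0 and variance 1 under the common marginal of $D_y$. The points other than $o_y$ have mass at most $\pi$, so they contribute at most $\sqrt\pi$ in absolute value to either mean. Since $o_y$ has mass at least $1/2$, we get $|g(o_y)|,|h(o_y)|\le2\sqrt\pi$.

The tail is the first view with probability $1/2$, so $\int g(\mathrm{tail})^2\le2$. By Lemma 9,
$$\int g(\mathrm{head})^2\le\frac4{B^2}\int g(\mathrm{tail})^2+\pi g(o_y)^2\le\frac8{B^2}+4\pi^2 .$$
The same bounds hold for $h$. We have
$$E_{D_y}[g(x_1)h(x_2)]=(1-\pi)g(o_y)h(o_y)+\frac12\int\big(g(\mathrm{tail})h(\mathrm{head})+g(\mathrm{head})h(\mathrm{tail})\big).$$
By Cauchy–Schwarz, its absolute value is at most
$$4\pi+\sqrt{2(8/B^2+4\pi^2)}\le\frac4B+7\pi\le\frac{11}B .\qquad∎$$

### 5.5. What a query can see

Let $G'$ be the same experiment as $G$, but with a uniform table that need not be good. By (1), $G$ and $G'$ are within total variation distance $2^{-n^{0.9}}$.

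For $J\subseteq[M]$, let $G^J$ be the same experiment as $G'$, except that tags in copies outside $J$ are independent and uniform in $\mathbb Z_q$. It depends only on the keys of the copies in $J$.

**Lemma 11** *Fix $J$ and the keys of its copies, and let all other keys be independent and uniform. Let $\phi$ be a fixed $[-1,1]$-valued function of the example, which may also depend on the copy, the slot and $\xi$. Then*
$$E_{\mathrm{keys}}\big|E_{G'}[\phi]-E_{G^J}[\phi]\big|\le2^{-n/3}.$$

**Proof** By the triangle inequality we may fix a copy outside $J$ and a slot. Suppose the slot is $(e,u,b)$.

First replace the tag of $u$ by a uniform value. To bound the change, fix all keys except that of $u$. The other pads, the tag of $e$ and the bit $b'$ are jointly independent of the key and pad of $u$. Let $\tilde\phi(a,\beta)$ be the expectation of $\phi$ when $u$ is given the pad $a$ and the tag $\beta+b'q/4 \bmod q$. This function does not depend on the key of $u$. By Lemma 6, the expected change is at most $\sqrt{q2^{-n}}$.

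After this replacement the example no longer depends on $b'$. We can therefore replace the tag of $e$ in the same way. An anchor slot needs only one replacement. Finally, $2\sqrt{q2^{-n}}\le2^{-n/3}$. ∎

For a classifier $H$, let $\mathcal E(H,J)$ be the event that the copy is outside $J$, the slot is an inner slot $(e,u,b)$ of height 1, and $H(x_1,x_2)\ne\xi b$.

There are $N^2$ pairs $(e,u)$ of height 1. In a copy outside $J$, the example drawn by $G^J$ does not depend on $b$, and each value of $b$ has weight at least $1/(BN^2)$. Hence, for every $H$,
$$|J|\le M/2\quad\Longrightarrow\quad\Pr_{G^J}[\mathcal E(H,J)]\ge\frac1{2BW}.\tag{2}$$

On the other hand, the true label in an inner slot is $\xi b$ unless one of three pads is broken. So
$$\Pr_{G'}[\mathcal E(H,J)]\le\Pr_G[H\ne f]+3\delta+2^{-n^{0.9}}.$$
Also $\Pr_G[H\ne f]\le\Pr_D[H\ne f]/\pi$, and $\epsilon/\pi=1/(8BW)$. The last two terms above are $o(1/(BW))$. Therefore
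$$\Pr_D[H\ne f]\le\epsilon\quad\Longrightarrow\quad\Pr_{G'}[\mathcal E(H,J)]\le\frac1{4BW}.\tag{3}$$

### 5.6. The lower bounds

**Theorem 12** *Let $d$ be sufficiently large, let $0<\epsilon\le2^{-(\log d)^{0.3}}$, and put*
$$\Gamma=2^{(\log d)^{0.99}}=d^{o(1)},\qquad T=2^{(\log d)^{1.01}}=d^{\omega(1)}.$$
*There is a finite family of distributions, each satisfying Assumption 1 with $\gamma\ge1/(\Gamma\sqrt d)$ and having correlation at most $2^{-(\log d)^{0.02}}$, with the following property. If*
$$m\le\frac d{\Gamma\epsilon},$$
*then no $(m,T)$-statistical learner learns every member of the family to error $\epsilon$.*

**Proof** The family consists of the distributions $D$ for all choices of keys. The margin and correlation bounds follow from Lemma 10, since $\log A=o((\log d)^{0.99})$ and $\log B=\omega((\log d)^{0.02})$.

Choose all keys independently and uniformly. Let $J$ be the set of copies that occur among the labeled examples. It is independent of the keys, and
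$$E|J|\le\pi m\le8BWd/\Gamma\le M/20,$$
because $M\ge d/(2A)$. So $|J|\le M/2$ with probability at least $0.9$.

Condition on such a $J$, on the keys of its copies, on the labeled examples and on the learner's random bits. The other keys remain independent and uniform. Run the learner, answering each query with its exact value when $G$ is replaced by $G^J$. This determines a sequence of at most $T$ queries and a hypothesis $H$, none of which depends on the remaining keys.

Apply Lemma 11 to these queries and to the indicator of $\mathcal E(H,J)$. Note that $T\le2^{n^{0.88}}$. By Markov's inequality and a union bound, with probability at least
$$1-2T(T+1)2^{-n/3}=1-o(1),$$
all their expectations under $G'$ are within $1/(2T)$ of those under $G^J$.

In this event, (1) shows that every answer was within $1/T$ of its value under $D$. So the run is one that a valid oracle can produce. Moreover, by (2),
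$$\Pr_{G'}[\mathcal E(H,J)]\ge\frac1{2BW}-\frac1{2T}>\frac1{4BW}.$$
By (3), the error of $H$ exceeds $\epsilon$.

The learner thus fails with probability at least $0.9-o(1)$ for random keys. For some fixed keys it fails with probability greater than $1/3$. ∎

To pass from statistical queries to arbitrary algorithms, we need the tags to remain unreadable when plaintexts depend on keys. This is key-dependent-message security (Black et al., 2002).

**Assumption 13** *Let $s_1,s_2,\dots$ be at most $2^{n^{0.9}}$ independent uniform keys. Given an index $i$ and a circuit $C$ with output in $\{\pm1\}$, the real oracle draws a fresh uniform pad $a$ and returns $(a,\mathtt{Tag}(s_i,a,C(s_1,s_2,\dots)))$. The ideal oracle returns a uniform element of $\mathbb Z_q^n\times\mathbb Z_q$. For all large $n$, no nonuniform algorithm running in time $2^{n^{0.9}}$ distinguishes the two with advantage $1/3$.*

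For constant circuits this is a subexponential LWE assumption with binary secrets. Security for affine functions of the keys is known from LWE for related schemes (Applebaum et al., 2009). Our circuits are not affine, so this is an additional assumption, of the same kind as the circular security used in fully homomorphic encryption.

**Theorem 14** *Under Assumption 13, Theorem 12 also holds for $(m,T)$-algorithms.*

**Proof** Suppose such an algorithm learns the family. We build a distinguisher.

First decide which labeled examples come from $G$, and from which copies. This determines $J$. Choose the keys of these copies and generate the labeled examples with them. The keys of all other copies will be those of the oracle.

Generate unlabeled examples using $G'$ in place of $G$. For an inner slot $(e,u,b)$ in a copy outside $J$, obtain the pad and tag of $e$ by a query with the constant circuit $b$. Draw all other pads except that of $u$. The bit $b'$ is now an explicit function of the keys, so a second query supplies the pad and tag of $u$. An anchor slot needs one query. With the real oracle this samples $G'$, and with the ideal oracle it samples $G^J$.

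Run the algorithm for at most $T$ steps to obtain $H$. Estimate the probability of $\mathcal E(H,J)$ from $n(BW)^2$ fresh draws of this sampler, and accept if the estimate is below $3/(8BW)$.

With the real oracle, (1) shows that the algorithm's input is within total variation distance $T2^{-n^{0.9}}=o(1)$ of a genuine input. By (3), we accept with probability at least $2/3-o(1)$. With the ideal oracle, (2) shows that we accept with probability at most $0.1+o(1)$. The running time is $\mathrm{poly}(T,d)=2^{O(n^{0.88})}$, which contradicts Assumption 13. ∎

For $\epsilon=d^{-a}$ with any constant $a>0$, the value $T$ exceeds every polynomial in $d$, $1/\gamma$ and $1/\epsilon$. This gives the last two rows of the table in the introduction.

## 6. Open problems

The first question is whether Theorem 14 follows from ordinary LWE. The obstacle is that the plaintext of a vertex can depend on the key of an adjacent vertex and conversely, so there is no single order in which to remove the keys in a hybrid argument.

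The second question is quantitative. Our bound on queries is only slightly superpolynomial, and our correlation is larger than any inverse polynomial. It would be interesting to know the true tradeoff among time, correlation and the number of random labels.
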